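# SHARP BOUNDS ON THE FAILURE OF EXTERNAL BAYESIANITY FOR CONDITIONAL LOGARITHMIC POOLS

Claude

*Autonomous unpublished manuscript*

A group that agrees on a decomposable chain graph can pool its conditional densities one chain element at a time, using logarithmic pools whose nonnegative weights vary between elements. Faria and Smith showed that such a pool is externally Bayesian in a sequential sense. We determine how far it can be from external Bayesianity in the ordinary sense. Let two members have joint distributions within total variation distance $\varepsilon\le 1/2$. Over all graphs and weights, the supremum of the distance from the pool to a member is exactly $\frac\varepsilon2(3+\log\frac1{2\varepsilon})$. The *defect* of a pool is the distance between the results of pooling before and after an experiment with a cutting likelihood, averaged over one member's predictive distribution. If a member's weights may range over an interval of length $\theta$, the worst-case defect is $(\frac32\theta+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. Finite Markov chains give both lower bounds. On a fixed graph, with weights free in $[0,1]$, the worst-case defect has order $\varepsilon\min\{\ell,\log(1/\varepsilon)\}$, where $\ell$ is the length of the longest directed path. The first two upper bounds extend additively to groups of any size.

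*AMS subject classifications.* Primary 62C10; secondary 60G42, 62H22.

*Key words and phrases.* External Bayesianity, logarithmic opinion pools, chain graphs, total variation, martingale transforms.

## 1. Introduction

A pooling operator is *externally Bayesian* (EB) if a group reaches the same distribution whether it pools before or after updating on a common likelihood [Madansky (1964)]. The property removes any incentive to argue about when the group should meet [Raiffa (1968)]. Under a locality condition and regularity assumptions, the EB operators are the modified logarithmic opinion pools [Genest (1984); Genest, McConway and Schervish (1986)]. These give each member a single weight, however unevenly that member's expertise is spread over the variables.

Faria and Smith (1997) lifted this restriction. Their *conditionally externally Bayesian* (CEB) pools combine the conditional densities of an agreed graph, with separate weights at each node. Their Theorem 5.1 shows that pooling and updating commute if the group works backwards through the graph, adopting at each stage the predictive density of the part already pooled. If the members simply update their own joint distributions, the two operations need not commute. Faria and Smith point this out, and suggest that sparser graphs bring the group closer to being EB. Pennock and Wellman (1999) obtained related impossibility results for pooling table by table. Neither paper bounds the size of the failure.

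We ask whether the sequential property can be strengthened to an approximate form of the ordinary one. If two members agree to within $\varepsilon$ on the probability of every event, their ordinary logarithmic pool is within $\varepsilon$ of both. One might therefore hope that the timing of a CEB pool matters only to order $\varepsilon$. We show that this holds uniformly over graphs when each member's weight is constant, and fails as soon as it may take two values. The loss is a factor $\log(1/\varepsilon)$, and its sharp coefficient is $3/2$ times the range of the weight. The number of variables and the sizes of their state spaces do not enter.

The closest earlier estimates that we know concern two members and weights 0 and 1. The pool is then a hybrid of two sequences of conditional distributions. Replacing these one at a time bounds its distance from a member by $O(n\varepsilon)$ for $n$ variables. The Hellinger cut-and-paste and Pythagorean lemmas of Bar-Yossef, Jayram, Kumar and Sivakumar (2004) give $O(\sqrt\varepsilon)$, independently of $n$. Theorem 3.1 gives the exact bound independent of $n$, and allows fractional weights.

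To first order, the density of the pool relative to a member is a martingale transform of the members' likelihood ratio. Our methods come from the theory of such transforms [Burkholder (1966, 1984); see also Choi (1988)]. The function used in Appendix A adapts Burkholder's weak-type function. Integrating weak-type estimates to obtain other sharp inequalities is a technique described by Osękowski (2012). Our examples are variants of the double-or-nothing martingales of that theory.

Section 2 fixes the notation. Section 3 bounds the distance between the pool and the members. Section 4 determines the worst failure of external Bayesianity, and Section 5 its dependence on the graph. Section 6 discusses the results. The longer proofs are in the Appendices.

## 2. The conditional logarithmic opinion pool

Let $\mathcal G$ be a directed acyclic graph with nodes $X_1,\dots,X_n$, numbered so that the parents $\pi(X_j)$ precede $X_j$. In the setting of Faria and Smith (1997), the nodes are the chain elements of a partially complete chain graph. The graph is *decomposable* if any two parents of a node are adjacent. Member $i=1,\dots,m$ has a positive density
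$$f_i(x)=\prod_{j=1}^n f_{ij}(x_j\mid\pi(x_j))$$
with respect to a product of $\sigma$-finite measures. We call $f=(f_1,\dots,f_m)$ a *profile*.

**DEFINITION 2.1** (Conditional LogOp). Let the weights $w_{ij}\ge0$ be measurable functions of $\pi(x_j)$ with $\sum_iw_{ij}=1$. The pool is
$$T(f)=\prod_{j=1}^n\frac1{c_j}\prod_{i=1}^m f_{ij}^{\,w_{ij}},\qquad c_j=\int\prod_{i=1}^m f_{ij}^{\,w_{ij}}\,dx_j. \tag{1}$$

These are the unanimity-preserving CEB pools with nonnegative weights of Faria and Smith [(1997), Corollary 4.3]. Hölder's inequality gives $c_j\le1$.

An *experiment* is a positive sampling density $g(z\mid x)$ common to the members. It is *cutting* if
$$g(z\mid x)=\prod_j g_j(z_j\mid x_j,\pi(x_j),z_1,\dots,z_{j-1}).$$
Every experiment on a complete graph is cutting, as is every experiment that depends on one node only. Write $p^z$ for the posterior of a density $p$, and $f^z=(f_1^z,\dots,f_m^z)$. If $\mathcal G$ is decomposable and $g$ is cutting, each $f_i^z$ again factorizes over $\mathcal G$ [Faria and Smith (1997), Theorem 3.5(a)]. Thus $T(f^z)$ is defined, with the same weights.

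Let $d(p,q)=\frac12\int|p-q|=\int(p-q)_+$. We take member 1 as the reference, the labelling being arbitrary, and put $\varepsilon_i=d(f_i,f_1)$.

**DEFINITION 2.2** (Defect). For a decomposable graph and a cutting experiment, the *defect* of the pool is
$$D=\int d\{T(f^z),\,T(f)^z\}\,\nu(z)\,dz,\qquad \nu(z)=\int g(z\mid x)f_1(x)\,dx .$$

An EB operator has defect zero. We shall often use two elementary inequalities. For joint densities $p,q$ of a pair $(U,V)$,
$$\int d\{p(\cdot\mid u),q(\cdot\mid u)\}\,p_U(u)\,du\le d(p,q)+d(p_U,q_U)\le2d(p,q), \tag{2}$$
because the left side is the distance from $p$ to $p_U(u)q(v\mid u)$. For nonnegative numbers $a_k$,
$$\Big(1-\prod_k a_k\Big)_+\le\sum_k(1-a_k)_+ . \tag{3}$$

Our examples are easier to describe if zeros are allowed. A *boundary example* has two members and finite state and sample spaces. The functions $f_1,f_2,g$ may vanish, but $f_1$ and $f_2$ must have the same support. We compute (1) on that support, and ignore outcomes with $\nu(z)=0$.

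**LEMMA 2.3.** (a) *Fix a decomposable graph, finite spaces and weights. If positive profiles and cutting experiments converge to a boundary example, then the pools and defects converge too.*

(b) *Consider a boundary example on a complete graph, with weights that depend only on the node. Its values of $d(f_1,f_2)$, $d\{T(f),f_1\}$ and $D$ are limits of the corresponding values for positive finite Markov chains, with the same weights and positive experiments on the last node.*

PROOF. (a) At a point of the common support, all the conditional distributions in (1) converge and the $c_j$ have positive limits. Hence the pooled probability of the point converges. These limits sum to one, so the pools converge in total variation. The same argument applies to the posteriors at every $z$ with $\nu(z)>0$ in the limit. The other outcomes make a vanishing contribution to $D$.

(b) Take $(X_1,\dots,X_j)$, restricted to its support, as the $j$th variable. Both members now have Markov chains, the experiment depends on the last variable, and the three quantities are unchanged. Mix the initial distributions, the transition rows and the rows of $g$ with a small multiple of the uniform distribution, and apply (a). □

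## 3. The distance between the pool and the members

Define the continuous increasing function $\Phi$ on $[0,1]$ by $\Phi(0)=0$ and
$$\Phi(\varepsilon)=\begin{cases}\dfrac\varepsilon2\Big(3+\log\dfrac1{2\varepsilon}\Big),&0<\varepsilon\le\frac12,\\[2mm] 2\varepsilon-\varepsilon^2,&\frac12\le\varepsilon\le1.\end{cases}$$

**THEOREM 3.1.** (a) *For every directed acyclic graph, profile and pool* (1),
$$d\{T(f),f_1\}\le\sum_{i=2}^m\Phi(\varepsilon_i).$$

(b) *If all the weights of member $i$ lie in an interval of length $\theta_i$, then*
$$d\{T(f),f_1\}\le\sum_{i=2}^m\{\theta_i\Phi(\varepsilon_i)+4\varepsilon_i\}.$$

(c) *For $m=2$ and every $\varepsilon\in(0,1)$, the supremum of $d\{T(f),f_1\}$ over all graphs, weights and profiles with $d(f_1,f_2)\le\varepsilon$ equals $\Phi(\varepsilon)$. It is approached by finite Markov chains with weights alternately 1 and 0.*

The proof is in Appendix A. For example, two members at distance $0.01$ can have a pool at distance $0.0345$ from one of them, but never at distance $0.0346$.

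## 4. The defect of CEB poolings

We bound the defect by treating the data as one more node of the graph.

**THEOREM 4.1.** *For every decomposable graph, profile and cutting experiment,*
$$D\le3\sum_{i=2}^m\Phi(\varepsilon_i).$$
*With $\theta_i$ as in Theorem 3.1(b), we also have*
$$D\le\sum_{i=2}^m\{3\theta_i\Phi(\varepsilon_i)+13\varepsilon_i\}. \tag{4}$$

PROOF. The triangle inequality gives $D\le I_1+I_2$, where
$$I_1=\int d\{T(f)^z,f_1^z\}\,\nu(z)\,dz,\qquad I_2=\int d\{T(f^z),f_1^z\}\,\nu(z)\,dz .$$
By (2), $I_1\le2d\{T(f),f_1\}$, to which Theorem 3.1 applies.

For $I_2$, add $Z$ to the graph as a parent of every node. The joint densities $f_ig$ factorize over the enlarged graph, and $d(f_ig,f_1g)=\varepsilon_i$. If member 1 has weight one at $Z$, their pool is $\nu(z)T(f^z)(x)$. Its distance from $f_1g$ is $I_2$, so $I_2\le\sum_i\Phi(\varepsilon_i)$. This proves the first bound.

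For (4), give $Z$ the weights of $X_1$, so that the ranges of the weights do not change. The pool is now $\bar\nu(z)T(f^z)(x)$, where $\bar\nu$ is a logarithmic pool of the predictive densities $\nu_i$. Since $\bar\nu/\nu\ge\prod_{i\ge2}(\nu_i/\nu)^{w_{i1}}$, (3) gives $d(\bar\nu,\nu)\le\sum_id(\nu_i,\nu)\le\sum_i\varepsilon_i$. The first inequality in (2) and Theorem 3.1(b) then give $I_2\le\sum_i\{\theta_i\Phi(\varepsilon_i)+5\varepsilon_i\}$. □

Although the factor 3 arises from triangle inequalities, it cannot be reduced. For $0\le\alpha\le\beta\le1$, let $D^*(\varepsilon;\alpha,\beta)$ be the supremum of $D$ over all decomposable graphs, cutting experiments, two-member profiles with $d(f_1,f_2)\le\varepsilon$, and weights $w_{2j}\in[\alpha,\beta]$.

**THEOREM 4.2** (The cost of variable weights).
$$\lim_{\varepsilon\to0}\frac{D^*(\varepsilon;\alpha,\beta)}{\varepsilon\log(1/\varepsilon)}=\frac32(\beta-\alpha).$$
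*The limit is unchanged if we allow only finite Markov chains, weights alternately $\beta$ and $\alpha$, and experiments on the last node.*

One might try to repair a CEB pool by replacing it with a nearby EB operator. The next result bounds the size of any such repair from below. It imposes no locality or regularity condition on the operator.

**THEOREM 4.3.** *Let $T$ have weights $w_{2j}$ alternately $\beta$ and $\alpha$. Let $T'$ assign a positive density to each two-member profile on each finite Markov chain, with $T'(f^z)=T'(f)^z$ for all cutting experiments. If*
$$d\{T'(f),T(f)\}\le\psi\{d(f_1,f_2)\}$$
*for all such profiles and a nondecreasing function $\psi$, then*
$$\liminf_{\varepsilon\to0}\frac{\psi(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\frac{\beta-\alpha}2 .$$

Both theorems are proved in Appendix B. An ordinary logarithmic pool is within $\varepsilon$ of $f_1$, so by Theorem 3.1(b) it satisfies the hypothesis with $\psi(\varepsilon)=(\beta-\alpha)\Phi(\varepsilon)+5\varepsilon$. Thus, to leading order and in the worst case, no EB operator approximates the CEB pool better than an ordinary logarithmic pool does.

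## 5. The defect on a given graph

Fix a decomposable graph $\mathcal G$. Let $D_{\mathcal G}(\varepsilon)$ be the supremum of $D$ over state spaces, weights, cutting experiments and two-member profiles with $d(f_1,f_2)\le\varepsilon$.

**THEOREM 5.1.** *Let $\ell$ be the number of edges in a longest directed path of $\mathcal G$. For $0<\varepsilon\le1/2$,*
$$\frac1{32}\,\varepsilon\min\{\ell,\log_2(1/\varepsilon)\}\le D_{\mathcal G}(\varepsilon)\le12\,\varepsilon\min\{\ell,\log_2(1/\varepsilon)\}.$$
*The lower bound needs only binary variables and an observation of one node.*

PROOF. If $\ell=0$, the priors and the likelihood factorize over the nodes. Each factor is pooled by an EB operator, so $D=0$. Assume $\ell\ge1$.

*Upper bound.* For $k=0,\dots,\ell$, let layer $k$ consist of the nodes at which the longest incoming directed path has $k$ edges. Work under $f_1$, and let $E_k$ denote expectation given the layers before $k$. Under this conditioning, the ratios $\rho_j=f_{2j}/f_{1j}$ in layer $k$ are independent with mean one, and their weights $w_j=w_{2j}$ are fixed.

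The pooled ratio $\bar\rho_j=\rho_j^{w_j}/c_j$ also has mean one. If $w_j<1$, it lies between $\rho_j$ and the constant $t=c_j^{-1/(1-w_j)}$, being a weighted geometric mean of the two. For convex $\phi$ we therefore have
$$\phi(\rho_j)-\phi(\bar\rho_j)\ge\phi'_+(t)(\rho_j-\bar\rho_j),$$
and so $E_k\phi(\bar\rho_j)\le E_k\phi(\rho_j)$. This also holds if $w_j=1$. Replacing the factors in the layer one at a time gives
$$E_k\Big(1-\prod\bar\rho_j\Big)_+\le E_k\Big(1-\prod\rho_j\Big)_+ .$$
The right side is the distance between the members' conditional laws of the layer. By (2), its expectation is at most $2d(f_1,f_2)$, and at most $d(f_1,f_2)$ for $k=0$. Hence (3) gives
$$d\{T(f),f_1\}\le(2\ell+1)\,d(f_1,f_2).$$
Apply this to the priors and to the posteriors. By (2), each of $I_1$ and $I_2$ in the proof of Theorem 4.1 is at most $2(2\ell+1)\varepsilon$. Thus $D\le12\ell\varepsilon$. Also $D\le3\Phi(\varepsilon)\le12\varepsilon\log_2(1/\varepsilon)$.

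*Lower bound.* Put $h=\min\{\ell,\lfloor\log_2(1/\varepsilon)\rfloor\}$ and choose a directed path $V_0\to\dots\to V_h$. Both members regard the variables off the path as independent fair bits. Under $f_1=P$, let $V_0$ be a fair bit, and let $V_j$ be $V_{j-1}$ times a new fair bit. Put
$$f_2=Q=(1-\varepsilon)P+\varepsilon P(\cdot\mid V_h=1).$$
Since $Q/P$ is a function of $V_h$, the law $Q$ is also a Markov chain along the path. Moreover, $d(P,Q)<\varepsilon$. Give member 2 weight one at $V_j$ for even $j$ and weight zero for odd $j$. Observe $Z=V_h$.

Let $N=\sum_jV_j$, and let $r_k$ be the value of $T(f)/P$ on $\{N=k\}$. For even $k\le h-1$, the paths with $N=k$ and $N=k+1$ separate at $V_k$, where the pool follows $Q$. Afterwards it follows $P$ on both. Hence
$$\frac{r_k}{r_{k+1}}=\frac{1-\varepsilon}{1-\varepsilon+\varepsilon2^{k+1}}\le1-\varepsilon2^k,$$
because $\varepsilon2^{k+1}\le1$. For every $c>0$ it follows that
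$$|cr_k-1|+|cr_{k+1}-1|\ge1-r_k/r_{k+1}\ge\varepsilon2^k .$$

Given $Z=0$, both members have posterior $P(\cdot\mid V_h=0)$, which is therefore also their pool. For a suitable normalizing constant $c$, this outcome contributes
$$\frac12\sum_{k=0}^h2^{-k-1}|cr_k-1|\ge\frac\varepsilon8\Big\lceil\frac h2\Big\rceil\ge\frac{\varepsilon h}{16}$$
to the defect. Finally, $h\ge\frac12\min\{\ell,\log_2(1/\varepsilon)\}$. Perturbing the transition rows and the observation, and using Lemma 2.3(a), removes the zeros. □

## 6. Discussion

The weights of a CEB pool are allowed to vary so that they can reflect expertise. Theorem 4.2 shows that this freedom accounts for the whole leading term of the worst-case defect. We add three comments.

1. *Sparsity.* By Theorem 5.1, removing edges changes the order of the worst-case defect only through the longest directed path. Up to an absolute constant, a Markov chain is as bad as the complete graph on the same nodes. A star directed away from its centre has as many edges as the chain, but has defect $O(\varepsilon)$.

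2. *Choice of ordering.* A complete graph can be ordered in $n!$ ways. By Theorem 3.1, the resulting pools all lie within $2\sum_{i\ge2}\Phi(\varepsilon_i)$ of each other, whatever nonnegative weights are used.

3. *Hybrids.* Let $\Pi_{ab}$ be the transcript law of a finite private-coin protocol between two parties with inputs $a$ and $b$. Then $\Pi_{10}$ is a pool of $\Pi_{00}$ and $\Pi_{11}$ with weights 0 and 1. After perturbing the message distributions to make them positive, Theorem 3.1 gives the sharp inequality $d(\Pi_{10},\Pi_{00})\le\Phi\{d(\Pi_{11},\Pi_{00})\}$.

Our upper bounds on the defect concern an average over the data, and say little about very improbable outcomes. We have not determined the defect exactly for fixed $\varepsilon$, or the exact analogue of $\Phi$ for three or more members.

## APPENDIX A

**Proof of Theorem 3.1.** Parts (a) and (b) follow from an inequality for products, which we prove first.

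### A.1. An inequality for products of likelihood ratios

Let $\rho_1,\dots,\rho_n$ be positive variables adapted to a filtration $(\mathcal F_j)$, with $E(\rho_j\mid\mathcal F_{j-1})=1$. Let $w_j\in[0,1]$ be $\mathcal F_{j-1}$-measurable. Put
$$A=\prod_j\rho_j^{w_j},\qquad B=\prod_j\rho_j^{1-w_j},\qquad\varepsilon=E(1-AB)_+ .$$
Jensen's inequality gives $EA\le1$ and $EB\le1$.

**LEMMA A.1.** *For $0<a<1<b$,*
$$E\,\frac{\{(A-a)(b-A)\}_+}{A}\ge(1-a)(b-1)-(b-a)\varepsilon .$$

PROOF. Let $K=[a,b]\times[1/b,1/a]$. For $u,v>0$ define the bounded function
$$\Psi(u,v)=\begin{cases}(b-u)(1-av)/(b-a),&(u,v)\in K,\\(1-uv)_+,&(u,v)\notin K.\end{cases}$$
On $K$ we have $\Psi-(1-uv)=(u-a)(bv-1)/(b-a)$, and hence
$$\Psi(u,v)-(1-uv)_+=\frac{\min\{(b-u)(1-av),\,(u-a)(bv-1)\}}{b-a}. \tag{5}$$
This is nonnegative and vanishes on the boundary of $K$. The minimum is at most $(u-a)(b-u)/u$: use its first entry if $v\ge1/u$, and its second otherwise.

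Fix $u,v>0$ and $w\in[0,1]$. We claim that $\phi(\rho)=\Psi(u\rho^w,v\rho^{1-w})$ is convex on $(0,\infty)$. The values of $\rho$ for which the argument lies in $K$ form an interval $I$, possibly empty. On $I$,
$$(b-a)\phi(\rho)=b-u\rho^w-abv\rho^{1-w}+auv\rho,$$
which is convex. Off $I$, $\phi$ equals the convex function $(1-uv\rho)_+$. By (5), $\phi$ dominates that function on $I$ and agrees with it at any endpoint of $I$ in $(0,\infty)$. Thus the derivative of $\phi$ can only jump upwards at these endpoints, which proves the claim.

Applying the conditional Jensen inequality to $\rho_n,\dots,\rho_1$ in turn gives
$$E\Psi(A,B)\ge\Psi(1,1)=\frac{(1-a)(b-1)}{b-a}.$$
Combining this with the upper bound on (5) proves the lemma. □

**THEOREM A.2.** *We have $E(1-A)_+\le\Phi(\varepsilon)$. If all the $w_j$ lie in $[\alpha,\alpha+\theta]\subset[0,1]$, then also $E(1-A)_+\le\theta\Phi(\varepsilon)+4\varepsilon$.*

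PROOF. If $\varepsilon=0$, then $AB=1$ almost surely, so every $\rho_j=1$ and the result is trivial.

Suppose $0<\varepsilon\le1/2$. Define the law of a real variable $\xi\le1$ by
$$E\phi(\xi)=E\{A\,\phi(1-1/A)\}+(1-EA)\,\phi(1).$$
Then $E\xi=0$ and $E(1-A)_+=E(-\xi)_+=\frac12E|\xi|$.

For $0<t<1$, apply Lemma A.1 with $a=1/(1+t)$ and $b=1/(1-t)$. After multiplication by $1-t^2$, it reads $E(t^2-\xi^2)_+\ge t^2-2t\varepsilon$. Equivalently,
$$E\min(1,\xi^2/t^2)\le2\varepsilon/t. \tag{6}$$

Next, for $a>0$,
$$\min(1,a/A)\le aB+(1-AB)_+ .$$
This is clear if $AB\ge1$. Otherwise the right side is a convex combination of $a/A$ and 1. Averaging over $a\in(0,1/2)$ and taking expectations gives $Eh(A)\le\frac14+\varepsilon$, where $h(u)=1-u$ for $u\le1/2$ and $h(u)=1/(4u)$ for $u\ge1/2$.

Let $H(y)=y^2$ for $|y|\le1$ and $H(y)=2|y|-1$ otherwise. With $y=1-1/u$ we have $4h(u)/u=1-2y+H(y)$, and the right side vanishes at $y=1$. Hence $4Eh(A)=1+EH(\xi)$, so that
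$$EH(\xi)\le4\varepsilon. \tag{7}$$

For $0<s\le1$ and all real $y$,
$$2|y|\le s+\int_s^1\min(1,y^2/t^2)\,dt+H(y).$$
Indeed, equality holds if $|y|\ge s$, and otherwise the right side is $s+y^2/s$. By (6) and (7),
$$4E(1-A)_+=2E|\xi|\le s+2\varepsilon\log(1/s)+4\varepsilon .$$
The choice $s=2\varepsilon$ gives $E(1-A)_+\le\Phi(\varepsilon)$.

Suppose now that $\delta=1-\varepsilon\le1/2$. Then
$$\min(1,AB)\le\frac{\min(1,A)}{2\delta}+\frac{\delta B}2,$$
since the right side is at least 1 if $A\ge1$, and at least $\sqrt{AB}$ if $A<1$. Taking expectations gives $E\min(1,A)\ge\delta^2$. This completes the proof of the first assertion.

For the second, write $w_j=\alpha+\theta\tilde w_j$ with $\tilde w_j\in[0,1]$, and form $\tilde A,\tilde B$ from the $\tilde w_j$. Then $\tilde A\tilde B=AB$ and $A=(AB)^\alpha\tilde A^\theta$. The binomial series gives $1-u^\theta\le\theta(1-u)+(1-u)^2$ for $0<u\le1$. By (3),
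$$E(1-A)_+\le\varepsilon+\theta E(1-\tilde A)_++E(1-\tilde A)_+^2 .$$
For $u>0$ and $v\ge0$,
$$(1-u)_+^2\le u+v-2+3(1-uv)_+ .$$
To check this, note that the right side is affine in $v$ on $[0,1/u]$ and increasing afterwards. Its values at $v=0$ and $v=1/u$ are $1+u$ and $(1-u)^2/u$. Therefore $E(1-\tilde A)_+^2\le3\varepsilon$, and the first assertion applied to $\tilde A$ finishes the proof. □

### A.2. The proof of Theorem 3.1

For (a) and (b), work under $f_1$, with $\mathcal F_j$ generated by $X_1,\dots,X_j$. Put $A_i=\prod_j(f_{ij}/f_{1j})^{w_{ij}}$. Since $c_j\le1$, we have $T(f)/f_1\ge\prod_{i\ge2}A_i$. By (3),
$$d\{T(f),f_1\}=E\{1-T(f)/f_1\}_+\le\sum_{i\ge2}E(1-A_i)_+ .$$
Now apply Theorem A.2 to each term.

For (c), consider a finite martingale $(\xi_j,\zeta_j)$ that starts at $(0,0)$ and satisfies $\xi_j\le1$ and $\zeta_j\ge-1$. Suppose that only $\xi$ moves at odd steps and only $\zeta$ at even steps. Let $R$ be the law of the path, and let $(\xi,\zeta)$ be its final value. For $0<\tau<1$ put
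$$f_1=\{1-(1-\tau)\xi\}R,\qquad f_2=\{1+(1-\tau)\zeta\}R .$$
These are distributions with the same support. Given the past, $R$ has the same conditional law as $f_2$ at odd steps, and as $f_1$ at even steps. Thus $R=T(f)$ on the complete graph, with weights alternately 1 and 0, and
$$d(f_1,f_2)=\frac{1-\tau}2E|\xi+\zeta|,\qquad d\{T(f),f_1\}=\frac{1-\tau}2E|\xi| .$$
By Lemma 2.3(b), it suffices to find such martingales with $E|\xi+\zeta|=2\varepsilon$ and $E|\xi|$ arbitrarily near $2\Phi(\varepsilon)$. Each move below has two destinations, whose probabilities are fixed by the martingale property. A stopped path stays constant.

*The case $\varepsilon<1/2$.* Put $s=2\varepsilon$ and $t_k=s^{1-k/N}$ for $k=0,\dots,N$. First move $\xi$ to $\pm s$, and then move $\zeta$ to $\pm s$. From then on, stop whenever the coordinates sum to zero. From $\sigma(t_k,t_k)$, where $\sigma=\pm1$ and $k<N$, move $\xi$ to $\sigma t_{k+1}$ or $-\sigma t_k$. If the path has not stopped, move $\zeta$ to $\pm t_{k+1}$. Stop at $(1,1)$. From $(-1,-1)$, make a last move of $\xi$ to 1 or $-M$, where $M$ is large.

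After the first two moves, the sum of the coordinates never crosses zero. Hence $E|\xi+\zeta|=s=2\varepsilon$.

The probability of passing from $\sigma(t_k,t_k)$ to $\sigma(t_{k+1},t_{k+1})$ is
$$\frac{2t_k}{t_k+t_{k+1}}\cdot\frac{t_k+t_{k+1}}{2t_{k+1}}=s^{1/N}.$$
So each of the points $\pm(t_k,t_k)$ is reached with probability $s/(4t_k)$. A path that stops in the next two moves has $|\xi|\ge t_k$. Given that $(-1,-1)$ is reached, the mean of $|\xi|$ tends to 3 as $M\to\infty$. In that limit,
$$E|\xi|\ge\frac s2+N\,\frac s2\,(1-s^{1/N})+\frac s4+\frac{3s}4 .$$
As $N\to\infty$, the right side tends to $\frac s2\{3+\log(1/s)\}=2\Phi(\varepsilon)$.

*The case $\varepsilon\ge1/2$.* Put $c=\varepsilon/(1-\varepsilon)$. Move $\xi$ to 1 and stop, or to $-c$. Then move $\zeta$ to $c$ and stop, or to $-1$. Finally, move $\xi$ to 1 or $-M$. We have $E(\xi+\zeta)_+=\varepsilon$, while $E\xi_+\to\varepsilon+(1-\varepsilon)\varepsilon=\Phi(\varepsilon)$ as $M\to\infty$. Both $\xi+\zeta$ and $\xi$ have mean zero, so the proof is complete. □

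## APPENDIX B

**Proofs of Theorems 4.2 and 4.3.** Put $\theta=\beta-\alpha$. The upper bound in Theorem 4.2 follows from (4). Both lower bounds are trivial if $\theta=0$, so assume $\theta>0$.

### B.1. A three-state chain

Fix $\kappa\in(0,1/2)$ and $\gamma\in(0,1)$. Implied constants below may depend on them. For small $\varepsilon$, choose an odd $n$ and $\eta\in(\gamma^2/2,1/2]$ with $\varepsilon=\kappa\gamma^n\eta$.

Under $P$, let $W_0$ take the values $0,1,-1$ with probabilities $1-2\kappa,\kappa,\kappa$. For $k=1,\dots,n$, let $W_k=W_{k-1}$ with probability $\gamma$, and $W_k=0$ otherwise. Put $Q=(1+\eta W_n)P$. This is also a Markov chain, and $d(P,Q)=\varepsilon$.

Let $R$ be the pool of $(P,Q)$ in which $Q$ has weight $w_k=\beta$ at even $k$ and $w_k=\alpha$ at odd $k$. Write $r=R/P$. Let $\omega_*$ be the zero path. For $\sigma=\pm1$ and $0\le k<n$, let $\omega_{\sigma,k}$ be the path that equals $\sigma$ up to time $k$ and zero afterwards. Define
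$$s(\omega_{\sigma,k})=\sigma(-1)^k,$$
and put $s=0$ on all other paths. Then $s$ vanishes unless $W_n=0$, and by symmetry $E_P(s\mid W_n)=0$.

**LEMMA B.1.** *As $\varepsilon\to0$, we have $r(\omega_*)\to1$ and*
$$\Delta:=E_Rs=\theta C_\gamma\,\varepsilon\log(1/\varepsilon)+O(\varepsilon),\qquad C_\gamma=\frac{2(1-\gamma)}{(1+\gamma)\log(1/\gamma)}.$$

PROOF. Put $u_k=\eta\gamma^{n-k}$. The likelihood ratio of $(W_0,\dots,W_k)$ is $1+u_kW_k$. The conditional ratio at step $k$ therefore has mean one, is at least $1/3$, and equals $1+O(u_k)$. It follows that $\log c_k=O(u_k^2)$. Once a path has reached zero, the later ratios and normalizers equal one. In particular, $r(\omega_*)=1/c_0\to1$.

Summation by parts gives
$$\begin{aligned}\log r(\omega_{\sigma,k})&=\sum_{j=0}^k(w_j-w_{j+1})\log(1+\sigma u_j)+O(u_k^2)\\&=\sigma\theta\sum_{j=0}^k(-1)^ju_j+O(u_k^2)\\&=\sigma\theta\,\frac{(-1)^ku_k+\gamma u_0}{1+\gamma}+O(u_k^2).\end{aligned}$$
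Thus $s\,(r-1)=\theta u_k/(1+\gamma)+O(u_0+u_k^2)$ at $\omega_{\sigma,k}$. This path has $P$-probability $\kappa\gamma^k(1-\gamma)$, and $\kappa\gamma^ku_k=\varepsilon$. Since $u_0=O(\varepsilon)$ and $\sum_ku_k=O(1)$,
$$\Delta=E_P\{s\,(r-1)\}=2n\theta\varepsilon\,\frac{1-\gamma}{1+\gamma}+O(\varepsilon).$$
Finally, $n\log(1/\gamma)=\log(1/\varepsilon)+O(1)$. □

### B.2. The proof of Theorem 4.2

We place a second copy of the chain in front of the first, and conceal it with a one-time pad that the data reveal. The pool then distorts one copy before the experiment and the other copy after it.

Let $W=(W_0,\dots,W_n)$ have law $P$ for member 1 and $Q$ for member 2. Given $W$, both members generate the following variables independently:

- a path $W'$ with law $P(\cdot\mid W_n)$;
- a vector $K$ uniform on $(\mathbb Z/3\mathbb Z)^{n+1}$;
- a sign $S$ that takes the value $e=\pm1$ with probability $\{1+e\,s(W)\}/2$.

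Put $Y=W'+K$ modulo 3. The nodes are $Y_0,\dots,Y_n,W_0,\dots,W_n$, in this order, on the complete graph. Give member 2 weight $w_k$ at both $Y_k$ and $W_k$. These weights alternate, because $n$ is odd.

The data are $Z=(K,S)$. The members' joint laws differ by the factor $1+\eta W_n$, so they agree on the law of $Z$ given $(Y,W)$. This is a boundary example with $d(f_1,f_2)=\varepsilon$, and $\nu$ is uniform.

Fix an outcome $z$ with $S=e$. Given $K$, each $Y_k$ is a relabelling of $W'_k$, so we may write posteriors in terms of the values $(\omega,\omega')$ of $(W,W')$. Member 1 has posterior
$$M_e(\omega,\omega')=P(\omega')\,P(\omega\mid W_n=\omega'_n)\,\{1+e\,s(\omega)\}.$$
Since $E_P(s\mid W_n)=0$, the last two factors form a conditional distribution of $\omega$ given $\omega'$. Member 2 has the same posterior with $Q(\omega')$ in place of $P(\omega')$. Hence
$$T(f^z)=M_e(\omega,\omega')\,r(\omega').$$

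Before the experiment, both members regard $Y$ as uniform and independent of $W$. So $T(f)=r(W)f_1$, and Bayes' rule gives
$$T(f)^z=M_e(\omega,\omega')\,\frac{r(\omega)}{1+e\Delta}.$$
Consequently,
$$2D=\frac12\sum_{e=\pm1}\sum_{\omega,\omega'}M_e(\omega,\omega')\left|r(\omega')-\frac{r(\omega)}{1+e\Delta}\right|. \tag{8}$$

Take $\varepsilon$ small enough that $0<\Delta<1$. Put $r_*=r(\omega_*)$ and $\Omega_1=\{s\ne0\}$, so that $P(\Omega_1)\le2\kappa$. When both paths end at zero,
$$M_e(\omega,\omega')\ge P(\omega)P(\omega')\{1+e\,s(\omega)\}.$$
We retain three disjoint groups of terms in (8).

(i) The terms with $\omega=\omega'=\omega_*$ contribute at least $(1-2\kappa)^2r_*\Delta/(1+\Delta)$.

(ii) The terms with $\omega=\omega_*$ and $\omega'\in\Omega_1$ contribute at least $(1-2\kappa)\Delta$. Indeed, for every constant $c$,
$$\sum_{\omega'\in\Omega_1}P(\omega')\,|r(\omega')-c|\ge E_P\{s\,(r-c)\}=\Delta .$$

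(iii) For $\omega\in\Omega_1$ and $\omega'=\omega_*$, only $e=s(\omega)$ contributes. These terms give at least
$$\frac{1-2\kappa}{1+\Delta}\sum_{\omega\in\Omega_1}P(\omega)\,s(\omega)\big[r(\omega)-r_*\{1+s(\omega)\Delta\}\big]\ge\frac{(1-2\kappa)(1-2\kappa r_*)}{1+\Delta}\,\Delta .$$

Since $r_*\to1$ and $\Delta\to0$, we obtain $2D\ge\{3(1-2\kappa)^2-o(1)\}\Delta$.

Carry out this construction with $\varepsilon-\varepsilon^2$ in place of $\varepsilon$, and apply Lemma 2.3(b). This gives positive Markov chains at distance at most $\varepsilon$, with experiments on the last node. By Lemma B.1,
$$\liminf_{\varepsilon\to0}\frac{D^*(\varepsilon;\alpha,\beta)}{\varepsilon\log(1/\varepsilon)}\ge\frac32(1-2\kappa)^2\,\theta\,C_\gamma .$$
Now let $\kappa\to0$ and $\gamma\to1$, so that $C_\gamma\to1$. □

### B.3. The proof of Theorem 4.3

We may assume that $\psi(0+)=0$, since otherwise the conclusion is immediate. Mix the initial distribution and transition rows of $P$ with the uniform distribution in proportion $\tau$. Call the resulting chain $P_\tau$. It is positive and invariant under a change of sign. Consider the profile $f=(P_\tau,(1+\eta W_n)P_\tau)$.

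Update by a likelihood proportional to 1 on $\{W_n=0\}$ and to $t$ elsewhere. As $t\to0$, both members' posteriors tend to $P_\tau(\cdot\mid W_n=0)$. So does their image under $T$, by Theorem 3.1, and hence so does their image under $T'$.

Since $T'$ commutes with updating, $T'(f)$ must be proportional to $P_\tau$ on $\{W_n=0\}$. The function $s$ vanishes off this set and has mean zero under $P_\tau$. Therefore $E_{T'(f)}s=0$, and
$$\psi\{d(f_1,f_2)\}\ge d\{T'(f),T(f)\}\ge\tfrac12E_{T(f)}s .$$

As $\tau\to0$, we have $d(f_1,f_2)\to\varepsilon$, and the right side tends to $\Delta/2$ by Lemma 2.3(a). Hence $\psi(\varepsilon+\varepsilon^2)\ge\Delta/2$ for all small $\varepsilon$. Apply Lemma B.1 and let $\gamma\to1$. □
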